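# Online Inverse Linear Optimization at the Cost of Gradient Descent: Finite Regret, Time–Regret Trade-off, and Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online inverse linear optimization, a learner repeatedly predicts an agent's hidden linear objective in $\mathbb R^n$ and then sees the agent's optimal action. Online gradient descent takes $O(n)$ time per round and has regret $O(\sqrt T)$ over $T$ rounds. Sakaue, Tsuchiya, Bao, and Oki (2025) obtained regret $O(n\ln T)$ with $O(n^2)$ time and one generalized projection per round. Later work reached the optimal regret $O(\sqrt n)$, still in quadratic time per round. We show that finite regret does not require quadratic time. Our randomized method takes $O(n)$ time in *every* round and has expected regret $O(n)$ for all $T$, against adaptively chosen action sets. More generally, $O(sn)$ time per round gives expected regret $O(n/\sqrt s)$ for $1\le s\le n/\ln n$. If only the total time matters, the optimal regret $O(\sqrt n)$ is attainable in time $O(nT+n^3\ln^2 n)$. Finally, every learner that forms at most $s$ new vectors per round by linear combinations has regret $\Omega(n/(\sqrt s\ln n))$. Within this class, which contains our method, the trade-off is tight up to an $O(\ln n)$ factor.

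## 1 Introduction

The decisions of an optimizing system are often easier to observe than the objective behind them. Inverse optimization seeks to recover the objective from the decisions, and it is used in areas such as routing, energy, and medicine [2, 8].

We study the online problem with a linear objective. In round $t$, an *agent* picks an action $x_t$ that maximizes $\langle c^*,x\rangle$ over a set $X_t\subseteq\mathbb R^n$. Beforehand, a *learner* announces a prediction $\hat c_t$ of $c^*$, which induces an action $\hat x_t\in X_t$. The *regret* is the total objective value lost by taking $\hat x_t$ in place of $x_t$.

Bärmann et al. [4] showed that online gradient descent (OGD) has regret $O(\sqrt T)$. Besbes et al. [6] and Gollapudi et al. [10] achieved logarithmic regret with methods that slow down as $T$ grows. Sakaue et al. [19, Theorem 3.1] removed this slowdown, obtaining regret $O(n\ln T)$ with the online Newton step. Since then, Cai et al. [7] have obtained regret $O(n)$ in $O(n^2)$ time per round. The optimal regret $O(\sqrt n)$ was reached by Sakaue [17], in polynomial time by Gupta et al. [11], and in $O(n^2)$ time per round by Zhou [21].

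The order of the regret is thus settled. However, the fastest of these methods work with an $n\times n$ matrix, so a round is $n$ times as expensive as a round of OGD. Can a learner have finite regret while spending no more time than OGD in any round?

**Table 1.** Regret and time when the objective and action sets have constant diameter. Times exclude one linear optimization and at most one Euclidean projection per round. The time for a generalized projection is $\tau_{\text{G-proj}}$. Our regret bounds hold in expectation, and our time bounds always hold.

| | Regret | Time in the worst round | Total time |
|---|---|---|---|
| Bärmann et al. [4] | $O(\sqrt T)$ | $O(n)$ | $O(nT)$ |
| Sakaue et al. [19] | $O(n\ln T)$ | $O(n^2+\tau_{\text{G-proj}})$ | $O((n^2+\tau_{\text{G-proj}})T)$ |
| Cai et al. [7] | $O(n)$ | $O(n^2)$ | $O(n^2T)$ |
| Gupta et al. [11] | $O(\sqrt n)$ | $O(n^3\ln^2T)$ | $O(n^2T\ln T)$ |
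| Zhou [21] | $O(\sqrt n)$ | $O(n^2)$ | $O(n^2T)$ |
| Theorem 3.1 | $O(\sqrt n)$ | $O(n^3\ln^2n)$ | $O(nT+n^3\ln^2n)$ |
| Theorem 4.1, $s=1$ | $O(n)$ | $O(n)$ | $O(nT)$ |
| Theorem 4.1, $s\le n/\ln n$ | $O(n/\sqrt s)$ | $O(sn)$ | $O(snT)$ |

### 1.1 Our contributions

Our main result (Theorem 4.1) is that it can. With $O(n)$ time in every round, the expected regret is $O(n)$. In the normalization of Table 1, this saves a factor of $n$ in time over both [19] and [7], and it also removes the $\ln T$ factor and the generalized projection of [19]. With $O(sn)$ time, the regret falls to $O(n/\sqrt s)$. As in [19], predictions lie in an arbitrary prescribed convex set, and the bounds cover the stronger measure $\tilde R_T^{c^*}$ defined below.

The proof has two steps. We first obtain the optimal regret $O(\sqrt n)$ with only $O(n\ln n)$ expensive rounds, however large $T$ is (Theorem 3.1). A hidden random vector detects, in linear time, whether an observation calls for a matrix update. We then spread each expensive computation over many rounds and let another learner stand in meanwhile. Since the total delayed work is independent of $T$, the stand-in faces a bounded horizon. A short chain of stand-ins, ending with OGD, avoids all logarithmic losses.

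Finally, we prove a lower bound of $\Omega(n/(\sqrt s\ln n))$ for learners limited to $s$ vector operations per round (Theorem 5.2). It holds even with unlimited memory and free scalar computation. In this model, optimal regret requires nearly quadratic time in the worst round, although linear time suffices on average over long horizons.

### 1.2 Related work

Our matrix update is the revocable update of Gupta et al. [11], with an extra clean-up step that makes it stable under small inputs. Propositions 2.4 and 2.5 adapt their analysis. The self-normalized permanent terms in Section 3 come from Cai et al. [7]. The closest work is that of Zhou [21], who combines revocable and permanent terms, lets small observations wait and enter through their sum, and spreads matrix work across rounds. We use all three ideas. The new ingredients are the linear-time screening, the chain of stand-ins, and the lower bound.

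Cai et al. credit the first $O(n)$ regret bound, achieved by an inefficient rule, to a preprint of Dewasurendra. Sakaue [16] removed the projection from the logarithmic-regret approach, and Sakaue [18] studied small-loss bounds. Kitaoka [12] obtained finite regret by skipping updates under a margin condition, which we do not assume.

Several tools come from other areas. Rare updates are familiar from linear bandits [1], random estimates of quadratic forms from graph sparsification [20], refreshing a sketch once it has affected the output from robust streaming [5], and background rebuilding from dynamic data structures [15]. Our lower bound combines orthogonal replies, in the tradition of [14], with the net argument for restricted isometries [3]. Memory lower bounds for convex optimization [13] are similar in spirit but restrict a different resource.

## 2 Preliminaries

### 2.1 Problem setting

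Let $n\ge3$, let $\Theta\subseteq\mathbb R^n$ be closed and convex, and fix an unknown $c^*\in\Theta$. In round $t=1,\dots,T$, the learner outputs $\hat c_t\in\Theta$. The environment then chooses a nonempty compact set $X_t$ and reveals $x_t\in\arg\max_{x\in X_t}\langle c^*,x\rangle$. An oracle returns $\hat x_t\in\arg\max_{x\in X_t}\langle\hat c_t,x\rangle$. The set $X_t$ and the resolution of ties may depend on the whole interaction, including $\hat c_t$, but the learner's coins are private. Following [19], define
$$
R_T^{c^*}=\sum_{t=1}^T\langle c^*,x_t-\hat x_t\rangle,\qquad
\tilde R_T^{c^*}=\sum_{t=1}^T\langle\hat c_t-c^*,\hat x_t-x_t\rangle .
$$
All summands are nonnegative, and $R_T^{c^*}\le\tilde R_T^{c^*}$.

Real arithmetic operations, comparisons, square roots, and draws of a uniform or Gaussian scalar take unit time. An oracle call takes time $\tau_{\text{solve}}$, and a Euclidean projection onto $\Theta$ takes time $\tau_{\text{E-proj}}$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_A=\sqrt{v^\top Av}$.

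### 2.2 Boundedness assumption and the cutting game

**Assumption 2.1.** The diameter of $\Theta$ is at most $D$, and that of every $X_t$ is at most $K$. The learner knows $D$ and $K$.

We design our methods for the *cutting game* (cf. [10]). A point $u$ with $\|u\|\le1$ is hidden. In each round, the learner plays $y_t\in\mathbb R^n$ and receives a *reply* $g_t$ satisfying
$$\|g_t\|\le1,\qquad r_t:=\langle y_t-u,g_t\rangle\ge0 .$$
The learner's *loss* is $L=\sum_t r_t$. The next lemma is an instance of the constraint reduction of Cutkosky and Orabona [9].

**Lemma 2.2.** A learner for the cutting game yields predictions in $\Theta$ with $\tilde R_T^{c^*}\le DKL$, at an additional cost of $O(\tau_{\text{solve}}+\tau_{\text{E-proj}}+n)$ per round.

*Proof.* Fix $c_0\in\Theta$ and put $u=(c^*-c_0)/D$. Let $\pi$ be the projection of $y_t$ onto $(\Theta-c_0)/D$, and output $\hat c_t=c_0+D\pi$. Put $d=y_t-\pi$ and $\tilde g=(\hat x_t-x_t)/K$.

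If $\langle d,\tilde g\rangle\ge0$, reply $g_t=\tilde g$. Then $r_t\ge\langle\pi-u,\tilde g\rangle$. Otherwise, reply $g_t=\tilde g+\gamma d$ with $\gamma=-\langle d,\tilde g\rangle/\|d\|^2>0$. Then $\|g_t\|\le1$ and $g_t\perp d$. The projection satisfies $\langle\pi-u,d\rangle\ge0$, so again $r_t=\langle\pi-u,g_t\rangle\ge\langle\pi-u,\tilde g\rangle$. In both cases, $DKr_t\ge\langle\hat c_t-c^*,\hat x_t-x_t\rangle\ge0$. ∎

### 2.3 The revocable variable-metric update

Fix $\lambda>0$ and $\beta=1/256$. The state consists of a point $w$, initially $0$, and a matrix
$$H=\lambda I+\sum_{i\in\mathcal A\cup\mathcal P}a_iG_iG_i^\top .$$
The set $\mathcal A$ of *revocable* terms and the set $\mathcal P$ of *permanent* terms are initially empty. We call $\|G\|_{H^{-1}}$ the *width* of a vector $G$. Term $i$ has an anchor $p_i$. We write $\psi_i(v)=\langle v-p_i,G_i\rangle$ and call $a_i|\psi_i(w)|$ its *tension*.

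> **Algorithm 1: Update$(G_i)$, the $i$th call.**
> 1. Set $w_i=w$. Move $w$ with velocity $-H^{-1}G_i$ for one unit of time. Whenever the tension of a term in $\mathcal A$ reaches $1/2$, delete that term and continue with the new $H$. At the end, set $p_i=w$ and $\sigma_i=\|G_i\|_{H^{-1}}^2$.
> 2. Delete every term of $\mathcal A$ whose tension is at least $1/4$.
> 3. As the caller specifies, add $i$ to $\mathcal A$ with $a_i=\beta/\sigma_i$, or add $i$ to $\mathcal P$ with some $a_i>0$, or add no term. If $G_i=0$, add no term.

Let $\mathcal D$ be the set of deleted terms, and put $\rho_i=\langle w_i-u,G_i\rangle$ and $\phi(\rho)=\rho-|\rho|/2$. The following propositions are proved in Appendix A.

**Proposition 2.3.**

(a) The number $\sigma_i$ is at least the squared width of $G_i$ before the call, and at most $\|G_i\|^2/\lambda$. Moreover, $|\psi_i(u)|\le|\rho_i|+\sigma_i$.

(b) If the squared width of $G_i$ before the call is at most $16\sigma_j$ for all $j\in\mathcal A$, then it equals $\sigma_i$.

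(c) An $n\times n$ matrix $F$ with $FF^\top=H^{-1}$ can be maintained so that a call with $d$ deletions takes $O((d+1)(n^2+n|\mathcal A|))$ time.

**Proposition 2.4.** Suppose that $a_i|\psi_i(u)|\le1$ for all $i\in\mathcal P$. Then, with $i$ ranging over the calls made so far,
$$\sum_i\phi(\rho_i)+\sum_i\sigma_i\le\frac\lambda2+2\sum_{i\notin\mathcal D}\sigma_i, \tag{1}$$
$$\|w-u\|_H^2\le\lambda-2\sum_i\phi(\rho_i)+2\sum_i\sigma_i+\sum_{i\in\mathcal A}a_i\psi_i(u)^2. \tag{2}$$

**Proposition 2.5.** Let $0<\alpha\le1$ and $\kappa\ge1$. At any time, at most $(n/\alpha)(6+2\log_2\kappa)$ terms $i\in\mathcal A\cup\mathcal P$ satisfy both $a_i\sigma_i\ge\alpha$ and $a_i\|G_i\|^2\le\alpha\kappa\lambda$.

### 2.4 Jobs and probes

Our basic learners do $O(n)$ work per round and occasionally create a *job*, a longer computation that must finish before that learner plays again. Initialization counts as a job. So that learners can be combined later, we let the environment see when jobs are created and how long they take. We also let it stop the game at any time up to $T$.

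These learners work in *phases*. Each phase draws a fresh random *probe*, which is used only in tests of fixed cost. A test that succeeds ends the phase.

Fix all coins, including the environment's, except those of one probe. This determines whether the probe's phase starts and the state in which it starts. Until a test succeeds, nothing visible to the environment depends on the probe. Hence the vectors tested in the phase form a prefix of a fixed sequence, namely the one that would arise if all its tests failed. We call this sequence the *script* of the phase. It is independent of the probe.

## 3 Optimal regret in amortized linear time

Replies of tiny width cost little and can be processed in large batches. Computing a width takes quadratic time, but one random inner product estimates it within a polynomial factor. This crude estimate is enough if we scale up narrow replies that are reported, because every report then makes a fixed amount of progress.

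Let $\nu=C_0n$, where $C_0$ is a sufficiently large absolute integer constant. Set $\lambda=\sqrt n$ and $\bar\sigma=1/(\sqrt n\ln\nu)$.

> **Algorithm 2.** Group the rounds played into *epochs* of $\nu^3$ rounds. Two copies of the following procedure, with separate states and coins, play the odd and the even epochs.
> 1. *Start of a phase.* Set $G=0$ and draw the probe $z=F\xi$, with $\xi$ uniform on $[-1,1]^n$.
> 2. *Each round.* Play $w$ and receive $g$. If $|\langle z,g\rangle|>\nu^{-14}$, raise an *alarm*. Otherwise add $g$ to $G$.
> 3. *Alarm (a job).* Discard $G$. Call Update$(\Lambda g)$ with a revocable term, where $\Lambda=\max\{1,\sqrt{\bar\sigma}/\|g\|_{H^{-1}}\}$. Start a new phase.
> 4. *End of an epoch.* If $\|G\|_{H^{-1}}\le\nu^{-3}$, call Update$(G)$ with a permanent term of weight $a_i=1/(\nu\sqrt{\sigma_i})$. Otherwise discard $G$. Start a new phase. This work is not a job. It is spread over the next epoch, while the other copy plays.

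**Theorem 3.1.** Algorithm 2 has $\mathbb E[L]=O(\sqrt n)$. On every run, it takes $O(n)$ time per round outside jobs and creates $O(n\ln n)$ jobs of total cost $O(n^3\ln^2n)$. Consequently, under Assumption 2.1,
$$\mathbb E\big[R_T^{c^*}\big]\le\mathbb E\big[\tilde R_T^{c^*}\big]=O(DK\sqrt n)$$
is attainable in total time $O\big(T(\tau_{\text{solve}}+\tau_{\text{E-proj}}+n)+n^3\ln^2n\big)$.

*Proof.* We analyze one copy and regard the other as part of the environment. If the game stops inside a phase, we close that phase by Step 4 for the analysis. Until the paragraph on time complexity, implied constants do not depend on $C_0$.

*Revocable terms.* By Proposition 2.3(a), every revocable term has $\sigma_i\ge\bar\sigma$. Hence, by Proposition 2.3(b), those created with $\Lambda>1$ have $\sigma_i=\bar\sigma$.

Since $|\langle z,g\rangle|\le\sqrt n\,\|g\|_{H^{-1}}$, a reply that raises an alarm has width at least $\nu^{-15}$. Thus $\|G_i\|\le\Lambda\le\nu^{15}$. Proposition 2.5 with $\alpha=\beta$ and $\kappa=\nu^{31}$ gives
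$$|\mathcal A|=O(n\ln\nu). \tag{3}$$
The terms with $\Lambda>1$ therefore contribute $O(\sqrt n)$ to $\sum_{i\in\mathcal A}\sigma_i$.

The other terms of $\mathcal A$ have $\|G_i\|\le1$ and $\lambda\sigma_i\le1$. For $0<\zeta\le1$, Proposition 2.5 with $\kappa=1/\zeta$ shows that at most $(n/\beta)(6+2\log_2(1/\zeta))$ of them have $\lambda\sigma_i\ge\zeta$. Integrating over $\zeta$ bounds their contribution by $O(n/\lambda)=O(\sqrt n)$.

*Permanent terms.* Since $\nu^{-6}\le\bar\sigma$, Proposition 2.3(b) applies in Step 4. So $\sqrt{\sigma_i}$ is the width of $G_i$ before the call, and $\sigma_i\le\nu^{-6}$. Also $\|G_i\|\le\nu^3$.

For an integer $j\ge0$, let $\zeta=4^{-j}\nu^{-6}$ and consider the permanent terms with $\sigma_i\in(\zeta/4,\zeta]$. Proposition 2.5 applies to them with $\alpha=\sqrt\zeta/(2\nu)$ and $\kappa=4\nu^6/\zeta$. Their values $\sigma_i$ therefore sum to $O(n\nu\sqrt\zeta\,(j+\ln\nu))=O(2^{-j}(j+\ln\nu)/\nu)$. Summing over $j$ and adding the revocable terms, we have at all times
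$$\sum_{i\notin\mathcal D}\sigma_i=O(\sqrt n). \tag{4}$$

*Distance to the hidden point.* We prove by induction on the calls that the hypothesis of Proposition 2.4 holds and that
$$\sum_i(\rho_i+\sigma_i)=O(\sqrt n),\qquad\|w-u\|_H\le\nu-1. \tag{5}$$
Each $G_i$ is a nonnegative combination of replies to the play $w_i$. Hence $\rho_i\ge0$ and $\phi(\rho_i)=\rho_i/2$. Suppose that the hypothesis holds now, as it does initially. Then (1) and (4) give the first bound in (5). By (2) and Proposition 2.3(a),
$$\|w-u\|_H^2\le O(\sqrt n)+\frac\beta{\bar\sigma}\Big(\sum_i(\rho_i+\sigma_i)\Big)^2=O(n^{3/2}\ln\nu),$$
which is at most $(\nu-1)^2$ when $C_0$ is large. If the next call creates a permanent term $i$, then Cauchy–Schwarz gives
$$|\psi_i(u)|\le\rho_i+\sigma_i\le(\nu-1)\sqrt{\sigma_i}+\sigma_i\le\nu\sqrt{\sigma_i}=1/a_i .$$
So the hypothesis persists, and the induction is complete.

Each alarm has $\sigma_i\ge\bar\sigma$. By (5), there are $O(n\ln\nu)$ alarms, and at most $\nu^2$ when $C_0$ is large.

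*Loss.* Since $\Lambda\ge1$, the replies passed to Update cost at most $\sum_i\rho_i=O(\sqrt n)$. By (5), a discarded sum $G$ costs $\langle w-u,G\rangle\le\nu\|G\|_{H^{-1}}$.

Call a reply *wide* if its width exceeds $\nu^{-6}$, and call a phase a *miss* if it adds a wide reply to $G$. In a phase that is not a miss, $\|G\|_{H^{-1}}\le\nu^{-3}$. Such a sum is discarded only at an alarm, so these sums cost at most $\nu^2\cdot\nu^{-2}=1$ in total. The sum discarded in a miss costs at most $\nu^4$.

For a fixed wide $g$, some coordinate of $F^\top g$ has magnitude at least $\nu^{-7}$. Conditioning on the other coordinates of $\xi$ gives $\Pr[|\langle z,g\rangle|\le\nu^{-14}]\le\nu^{-7}$. Call a phase *exposed* if its script contains a wide reply. Only exposed phases can be misses, and a miss requires the first wide reply in the script to raise no alarm. An exposed phase is thus a miss with probability at most $\nu^{-7}$. If it is not a miss, it ends in an alarm. The number $Y$ of misses therefore satisfies
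$$\mathbb E[Y]\le\nu^{-7}\big(\nu^2+\mathbb E[Y]\big).$$
As $Y\le T$, we may rearrange to get $\mathbb E[Y]\le2\nu^{-5}$. Misses cost at most $2/\nu$ in expectation, and $\mathbb E[L]=O(\sqrt n)$ follows.

*Time complexity.* There are $O(n\ln n)$ alarms, and each term is deleted at most once. By (3) and Proposition 2.3(c), all jobs together cost $O(n^3\ln^2n)$. One execution of Step 4 also costs $O(n^3\ln^2n)$, which fits into $\nu^3$ rounds at $O(n)$ operations each. Lemma 2.2 gives the last claim. ∎

**Remark 3.2.** The bound of [19] is $O(Bn\ln(DKT/(Bn)))$, where $B\le DK$ bounds $\langle c-c',x-x'\rangle$ over $c,c'\in\Theta$ and $x,x'\in X_t$. Theorem 3.1 also has a version in terms of $B$. Let $\Theta$ have nonempty interior and let $\mathbb B$ be the unit ball. Suppose we are given a matrix $A$ with $A\mathbb B\subseteq\Theta-\Theta\subseteq\sqrt nA\mathbb B$, which exists by John's theorem. In the coordinates $A^{-1}c$ and $A^\top x$, we may take $D=\sqrt n$ and $K=B$. The expected regret is then $O(Bn)$, matching the lower bound in [19, Theorem 5.1].

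The change of coordinates need not be applied in every round. The play is constant within a phase, so $\hat c_t$ and the vector $d$ of Lemma 2.2 need one generalized projection per phase. Each reply has the form $A^\top(\hat x_t-x_t)/B+\gamma_td$. With $Ad$ and $Az$ stored, computing $\gamma_t$ and the test takes $O(n)$ time. At the end of the phase, $G$ is recovered from $\sum_t(\hat x_t-x_t)$ and $\sum_t\gamma_t$. There are $O(n\ln n+T/n^3)$ phases.

## 4 Finite regret with linear time in every round

We now remove the expensive rounds.

**Theorem 4.1.** Let $1\le s\le n/\ln n$ be an integer. Under Assumption 2.1, there is a randomized learner that does not know $T$, takes $O(\tau_{\text{solve}}+\tau_{\text{E-proj}}+sn)$ time in every round, and satisfies
$$\mathbb E\big[R_T^{c^*}\big]\le\mathbb E\big[\tilde R_T^{c^*}\big]=O\Big(DK\min\Big\{\sqrt T,\ \frac n{\sqrt s}\Big\}\Big).$$

At $sn$ operations per round, the jobs of Algorithm 2 last $O(n^2\ln^2n/s)$ rounds in total. Letting OGD play those rounds already gives loss $O(n\ln n/\sqrt s)$. To remove the logarithm, we need a stand-in that is slightly better than OGD and has less work to do than Algorithm 2.

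### 4.1 A stand-in for bounded horizons

OGD keeps its loss at $O(\lambda)$ for $\lambda^2$ rounds. The next learner does so for $M\lambda^2$ rounds, with work that grows only polylogarithmically in $M$. Let $3\le M\le n$ be an integer and let $\lambda\ge\sqrt{n\ln M}$. Use this $\lambda$ in Algorithm 1, and set
$$\eta=\frac1{M\lambda},\quad\omega=\frac\lambda{\sqrt{n\ln M}},\quad\theta=\frac{4\omega^2}\lambda=\frac{4\lambda}{n\ln M},\quad q=32M,\quad m=\lceil16\ln(20q^3)\rceil .$$

> **Algorithm 3.**
> 1. *Start of a phase.* Set $G=h=0$. Draw the probe $Z=F\Xi/\sqrt m$, where $\Xi\in\mathbb R^{n\times m}$ has independent standard Gaussian entries.
> 2. *Each round.* Play $w-\eta h$, receive $g$, and add $g$ to $h$. If $\|h\|\ge\omega$, go to Step 3.
> 3. *Checkpoint (a job).* Add $h$ to $G$ and reset $h=0$. If $\|Z^\top G\|^2\ge\theta$, or if this is the $q$th checkpoint of the phase, call Update$(G)$ and start a new phase. The call adds a revocable term if $\sigma_i\ge\theta/2$, and no term otherwise.

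**Lemma 4.2.** Suppose that the number $T'$ of rounds played by Algorithm 3 satisfies $\mathbb E[T']\le M\lambda^2$. Then $\mathbb E[L]=O(\lambda)$, and the expected total cost of its jobs is $O(n^3\ln^2M)$.

*Proof.* For the analysis, close the last phase by adding $h$ to $G$ and calling Update$(G)$ with no term. Phase $i$ then corresponds to call $i$. Let $N\le T+1$ be the number of phases and $Q$ the number of checkpoints.

Since $\omega\ge1$, we always have $\|h\|\le2\omega$. Therefore $\|h\|_{H^{-1}}^2\le\theta$, $\|G_i\|^2\le\lambda\theta q^2$, and $\sigma_i\le\theta q^2$. Proposition 2.5 with $\alpha=\beta$ and $\kappa=2q^2$ gives $|\mathcal A|=O(n\ln M)$, so $\theta(|\mathcal A|+1)=O(\lambda)$.

*Accuracy of the tests.* Call a phase *good* if at each of its checkpoints
$$\tfrac12\|G\|_{H^{-1}}^2\le\|Z^\top G\|^2\le2\|G\|_{H^{-1}}^2,$$
and *bad* otherwise. For fixed $G$, the middle quantity is distributed as $\|G\|_{H^{-1}}^2\chi_m^2/m$. By the Chernoff bound, the inequalities fail with probability at most $2e^{-m/16}$. A script has at most $q$ entries, so the number $N_b$ of bad phases satisfies
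$$\mathbb E[N_b]\le\mathbb E[N]/(10q^2). \tag{6}$$

In a good phase, $G$ has squared width below $2\theta$ before the final $h$ is added. Afterwards its squared width is at most $(\sqrt2+1)^2\theta\le6\theta$. All terms of $\mathcal A$ have $\sigma_j\ge\theta/2$, so Proposition 2.3(b) gives $\sigma_i\le6\theta$. If a good phase ends with a successful test, then $\sigma_i\ge\theta/2$. Hence a good phase with $\sigma_i<\theta/2$ either is the last phase or has $q$ checkpoints. It follows that
$$\sum_{i\notin\mathcal D}\sigma_i\le\theta q^2N_b+6\theta(|\mathcal A|+1)+\frac{\theta Q}{2q},\qquad N\le\frac2\theta\sum_i\sigma_i+\frac Qq+N_b+1. \tag{7}$$

*Loss.* Consider the rounds between two resets of $h$, and let $h$ denote the sum of their replies. Expanding $\|h\|^2$ gives
$$\langle w-u,h\rangle=\sum_tr_t+\frac\eta2\|h\|^2-\frac\eta2\sum_t\|g_t\|^2 .$$
If phase $i$ has loss $L_i$, $Q_i$ checkpoints, and $T_i'$ rounds, we obtain $\rho_i\ge L_i+\eta\omega^2Q_i/2-\eta T_i'/2$. The function $\phi$ is increasing, and $\phi(a-a')\ge a/2-3a'/2$ for $a,a'\ge0$. Since $\eta\omega^2/4=2\theta/q$,
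$$\sum_i\phi(\rho_i)\ge\frac L2+\frac{2\theta Q}q-\eta T' .$$
There are no permanent terms, so (1) applies. With the first bound in (7), it yields
$$\frac L2+\frac{\theta Q}q+\sum_i\sigma_i\le O(\lambda)+\eta T'+2\theta q^2N_b. \tag{8}$$
The second bound in (7) then gives $\theta N\le O(\lambda)+2\eta T'+5\theta q^2N_b$. Taking expectations and using (6) and $\eta\,\mathbb E[T']\le\lambda$, we obtain $\theta\,\mathbb E[N]=O(\lambda)$. That is, $\mathbb E[N]=O(n\ln M)$. Now (6) and (8) give $\mathbb E[L]=O(\lambda)$.

*Time complexity.* In one phase, the probe and the tests cost $O(n^2m+qnm)=O(n^2\ln M)$, because $M\le n$. There are at most $N$ calls and $N$ deletions, and each accounts for $O(n^2\ln M)$ time by Proposition 2.3(c). The bound on $\mathbb E[N]$ finishes the proof. ∎

### 4.2 Proof of Theorem 4.1

By Lemma 2.2, it suffices to treat the cutting game. Padding with zero coordinates lets us assume that $n$ exceeds any fixed constant. Put $\lambda_*=n/\sqrt s$. We construct a learner with $\mathbb E[L]=O(\lambda_*)$. The minimum with $\sqrt T$ follows by first running projected OGD on the unit ball, with step sizes $1/\sqrt t$, for $\lceil\lambda_*^2\rceil$ rounds.

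*The schedule.* We use learners $\mathsf A_0,\dots,\mathsf A_{\ell+1}$ with independent coins. Learner $\mathsf A_0$ is Algorithm 2. Learners $\mathsf A_1,\dots,\mathsf A_\ell$ are copies of Algorithm 3, with parameters chosen below. Learner $\mathsf A_{\ell+1}$ is OGD started at $0$ with step size $1/\lambda_*$, and it has no jobs. Each round proceeds as follows.

1. The learner $\mathsf A_j$ of smallest index with no pending job plays, and it alone receives the reply.
2. If $\mathsf A_j$ creates a job, it immediately executes up to $sn$ operations of that job.
3. If $j\ge1$, then $\mathsf A_{j-1}$ executes up to $sn$ operations of its pending job.

Each learner faces a cutting game with the same hidden point $u$. The other learners and the scheduler are part of its environment, as permitted in Section 2.4. The total loss is the sum of the learners' losses.

Let $T_j$ be the number of rounds played by $\mathsf A_j$, and let $W_j$ be the total cost of the jobs it creates. Every round played by $\mathsf A_{j+1}$ advances a job of $\mathsf A_j$. Because of item 2, a job of cost $c$ needs at most $\lceil c/(sn)\rceil-1\le c/(sn)$ such rounds. The initialization job may need one more. Hence $T_{j+1}\le1+W_j/(sn)$.

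Since $n^3/(sn)=\lambda_*^2$, Theorem 3.1 and Lemma 4.2 give an absolute constant $C\ge1$ such that
$$T_1\le C\lambda_*^2\ln^2n,\qquad\mathbb E[T_{j+1}]\le C\lambda_*^2\ln^2M_j. \tag{9}$$
The second inequality holds whenever Lemma 4.2 applies to $\mathsf A_j$ with its parameters $(\lambda_j,M_j)$.

*The parameters.* Choose an absolute constant $\mu_*\ge16$ such that $C\ln^2\lceil\mu\ln^2\mu\rceil\le\sqrt\mu$ for all $\mu\ge\mu_*$. Put $\mu_1=C\ln^2n$ and $\mu_{j+1}=\sqrt{\mu_j}$. Let $\ell$ be the number of indices with $\mu_j\ge\mu_*$. For $1\le j\le\ell$, set
$$\lambda_j=\lambda_*/\ln\mu_j,\qquad M_j=\lceil\mu_j\ln^2\mu_j\rceil .$$
For large $n$ we have $3\le M_j\le n$. We also have $\lambda_j^2\ge n\ln M_j$, because $\lambda_*^2\ge n\ln n$ while $\ln^2\mu_j\cdot\ln M_j=O((\ln\ln n)^3)$.

We claim that $\mathbb E[T_j]\le\mu_j\lambda_*^2$ for $1\le j\le\ell+1$. The case $j=1$ is (9). If the claim holds for some $j\le\ell$, then $\mathbb E[T_j]\le M_j\lambda_j^2$, so Lemma 4.2 applies to $\mathsf A_j$. By (9) and the choice of $\mu_*$, the claim holds for $j+1$.

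*Loss.* The expected loss of $\mathsf A_0$ is $O(\sqrt n)=O(\lambda_*)$. The numbers $\lambda_j$ double with $j$, so $\mathsf A_1,\dots,\mathsf A_\ell$ together lose $O(\lambda_\ell)=O(\lambda_*)$ in expectation. OGD loses at most $\lambda_*/2+T_{\ell+1}/(2\lambda_*)$, whose expectation is at most $(1+\mu_*)\lambda_*/2$.

*Time complexity.* Since $\ell=O(\ln\ln n)$, finding the learner that plays takes $O(n)$ time. That learner does $O(n)$ work outside jobs, and at most $2sn$ operations of jobs are executed. Every round therefore takes $O(sn)$ time, whatever the coins are. ∎

## 5 An $\Omega(n/(\sqrt s\ln n))$ lower bound

We prove the lower bound in a model that charges only for forming vectors.

**Definition 5.1.** An *$s$-vector learner* keeps a list of vectors, initially the standard basis of $\mathbb R^n$. In each round it appends at most $s$ vectors, each a linear combination of two listed vectors, and outputs a listed vector as $\hat c_t$. Then $x_t$ and $\hat x_t$ are appended. The operands and coefficients may be arbitrary measurable functions of the learner's observations and coins.

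When $\Theta$ is the unit ball, OGD is an $O(1)$-vector learner, and every learner is an $n$-vector learner. The method of Theorem 4.1 is an $O(s)$-vector learner. Indeed, projection onto the ball is a scaling. If $F$ is stored by columns, then a product $Fv$ or a rank-one update of $F$ consists of $O(n)$ linear combinations, each taking $\Theta(n)$ arithmetic operations.

**Theorem 5.2.** Let $\Theta$ be the unit ball, $1\le s\le n$, and $T\ge n^2/s$. For every $s$-vector learner, there are $c^*\in\Theta$ and an environment with $K=1$ such that
$$\mathbb E\big[R_T^{c^*}\big]=\Omega\Big(\frac n{\sqrt s\,\ln n}\Big).$$

The environment spreads each new direction of $c^*$ over about $n/s$ replies. During those rounds, the learner can use too few of its stored vectors to isolate that direction.

*Proof.* Let $k=\lfloor c_1n/(s\ln^2n)\rfloor$ for a small absolute constant $c_1>0$. If $k=0$ or $n$ is below a fixed constant, the claim follows from the $\Omega(\sqrt n)$ bound for all learners, given by the construction of [19, Theorem 5.1]. (Draw $c^*$ uniformly from $\{\pm1/\sqrt n\}^n$ and offer a unit segment on each coordinate axis.) So assume that $k\ge1$ and $n$ is large. Put
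$$J=\lfloor n/8\rfloor,\qquad\alpha=1/\sqrt{2k},\qquad\delta=1/\sqrt{192\ln n}.$$
Split $\mathbb R^n=U\oplus W$ orthogonally, with both dimensions at least $\lfloor n/2\rfloor$. Draw a uniformly random orthonormal sequence $e_1,\dots,e_J$ in $W$, and set $c^*=-J^{-1/2}\sum_je_j$. We write $P_E$ for the orthogonal projection onto a subspace $E$.

We first describe a simulation with $J$ *windows* of $k$ rounds each. Note that $Jk\le T$. Every round offers a set $\{0,g_t\}$ with $g_t\perp\hat c_t$ and reports $\hat x_t=g_t$ and $x_t=0$. We then show that these reports are consistent with $c^*$ with high probability.

*Construction.* Consider window $j$, and number its rounds $t=1,\dots,k$. Let $W_j=W\cap\{e_1,\dots,e_{j-1}\}^\perp$. Call the vectors listed before the window *old*. There are at most $n+(s+2)Jk\le n^2$ of them. Let $V_t$ be the span of the old vectors used as operands or predictions in the window, up to and including the output of $\hat c_t$. At most $3sk$ old vectors are used, and
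$$\hat c_t\in V_t+\operatorname{span}(g_1,\dots,g_{t-1}).$$
Put $\bar V_t=P_UV_t+P_{W_j}V_t$. These spaces increase with $t$ and have dimension at most $6sk$.

Start with $b_1=e_j$. After seeing $\hat c_t$, draw a uniform unit vector $f_t\in U$ orthogonal to $\bar V_t$ and to $f_1,\dots,f_{t-1}$. To make this depend only on what the environment can see, we will modify the rule at the end of the proof. For now, define
$$p_t=\alpha b_t+\sqrt{1-\alpha^2}\,f_t,\qquad b_{t+1}=\sqrt{1-\alpha^2}\,b_t-\alpha f_t .$$
Then $p_1,\dots,p_{t-1},b_t$ form an orthonormal basis of $\operatorname{span}(e_j,f_1,\dots,f_{t-1})$, and $\langle e_j,b_t\rangle=(1-\alpha^2)^{(t-1)/2}\ge1/\sqrt2$. Set
$$A_t=\bar V_t+\operatorname{span}(p_1,\dots,p_{t-1}),\qquad d_t=P_{A_t}b_t,\qquad g_t=p_t-\alpha d_t .$$
Since $f_t\perp A_t$, the vector $g_t$ is the projection of $p_t$ onto $A_t^\perp$. In particular $\|g_t\|\le1$. Each earlier $g_{t'}$ of the window lies in $A_{t'}+\operatorname{span}(p_{t'})\subseteq A_t$. Hence $P_{U\oplus W_j}\hat c_t\in A_t$. As $g_t\in U\oplus W_j$, this proves $g_t\perp\hat c_t$.

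*The corrections $d_t$ are short.* Condition on the history before the window, and let $E=\operatorname{span}(e_j,f_1,\dots,f_k)$. Given the past, each of these $k+1$ orthonormal vectors is uniform on the sphere of a subspace of dimension at least $n/4$. The even moments of a coordinate of a uniform unit vector in dimension $d$ are at most those of $N(0,1/d)$. Thus, for each fixed unit vector $v$,
$$\mathbb E\exp\big(n\|P_Ev\|^2/16\big)\le2^{(k+1)/2},\qquad\Pr\big[\|P_Ev\|>\delta/2\big]\le2^ke^{-n\delta^2/64}.$$
There are at most $n^{9sk}$ possible spaces $\bar V_t$. The unit sphere of each has a $1/2$-net of size at most $5^{6sk}$. We have $sk\ln n\le c_1n/\ln n$, whereas $n\delta^2=n/(192\ln n)$. For small $c_1$, a union bound shows that, with probability at least $1-n^{-2}$,
$$\|P_Ev\|\le\delta\|v\|\quad\text{for all }t\le k\text{ and }v\in\bar V_t. \tag{10}$$

Assume (10), and write $a\in A_t$ as $v+p$ with $v\in\bar V_t$ and $p\in\operatorname{span}(p_1,\dots,p_{t-1})$. Then $|\langle b_t,a\rangle|=|\langle b_t,v\rangle|\le\delta\|v\|$ and $\|a\|\ge\|P_{E^\perp}v\|\ge\|v\|/2$. Therefore $\|d_t\|\le2\delta$.

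*Using only the visible predictions.* The rule above refers to the operands chosen by the learner, which may be private. We now replace $\bar V_t$ in the rule by the visible space
$$S_t=P_{U\oplus W_j}\operatorname{span}(\hat c_1,\dots,\hat c_t),$$
where the predictions are those of the current window. That is, we draw $f_t\in U$ uniformly among unit vectors orthogonal to $S_t$ and $f_1,\dots,f_{t-1}$, and we use
$$A_t'=S_t+\operatorname{span}(p_1,\dots,p_{t-1}),\qquad d_t=P_{A_t'}b_t,\qquad g_t=p_t-\alpha d_t .$$
This is the simulation that we actually run. The spaces $\bar V_t$ and $A_t$ keep their definitions but now occur only in the analysis.

As before, $g_t$ is the projection of $p_t$ onto $(A_t')^\perp$, so $\|g_t\|\le1$ and $g_t\perp\hat c_t$. Moreover, $A_t'\subseteq A_t$ by induction on $t$. Indeed, the inclusion for $t'<t$ puts every $g_{t'}$ in $A_t$, and hence $S_t\subseteq A_t$. The proof of (10) used only that $e_j,f_1,\dots,f_k$ are orthonormal and conditionally uniform in subspaces of dimension at least $n/4$, which is still true. So (10) holds with probability at least $1-n^{-2}$, and it implies $\|d_t\|\le\|P_{A_t}b_t\|\le2\delta$.

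*Regret.* Since $d_t\in U\oplus W_j$, we have
$$-\langle c^*,g_t\rangle=\frac\alpha{\sqrt J}\Big(\langle e_j,b_t\rangle-\langle e_j,d_t\rangle-\Big\langle\sum_{i>j}e_i,\,d_t\Big\rangle\Big). \tag{11}$$
The simulation has not yet used $e_{j+1},\dots,e_J$. Given the history through window $j$, their sum has length at most $\sqrt J$ and a uniform direction in a space of dimension at least $n/4$. If $\|d_t\|\le2\delta$, the standard spherical cap bound shows that the last inner product in (11) exceeds $1/4$ with probability at most $e^{-1/(64\delta^2)}=n^{-3}$.

Take a union bound over the $J\le n$ windows and the $Jk\le n^2$ rounds. With probability at least $1-2/n$, every round satisfies
$$-\langle c^*,g_t\rangle\ge\frac\alpha{\sqrt J}\Big(\frac1{\sqrt2}-2\delta-\frac14\Big)\ge\frac\alpha{4\sqrt J}.$$
The real environment follows the simulation as long as $\langle c^*,g_t\rangle\le0$, so that $x_t=0$ is optimal. It offers $\{0\}$ once this fails or the simulation ends. Its expected regret is at least
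$$\Big(1-\frac2n\Big)\frac{Jk\alpha}{4\sqrt J}=\Omega(\sqrt{Jk})=\Omega\Big(\frac n{\sqrt s\ln n}\Big).$$
By averaging, some fixed $e_1,\dots,e_J$, and hence some fixed $c^*$, attain this bound. ∎

The proof lets the environment break ties for $\hat c_t$, as our upper bounds allow. Offering $\{0,(g_t+n^{-2}\hat c_t)/2\}$ instead removes the tie whenever $\hat c_t\ne0$. This preserves the inclusion $\hat c_t\in V_t+\operatorname{span}(g_1,\dots,g_{t-1})$ and changes the bound only by a constant factor.

Theorem 5.2 shows that regret $O(\sqrt n)$ requires $s=\Omega(n/\ln^2n)$. In this model, the quadratic time per round of Zhou [21] is therefore optimal up to logarithmic factors.

## 6 Conclusion and discussion

Online inverse linear optimization admits expected regret $O(n)$ at the per-round cost of OGD, and expected regret $O(n/\sqrt s)$ at $s$ times that cost. The optimal regret $O(\sqrt n)$ needs only $O(n^3\ln^2n)$ operations beyond a constant multiple of the cost of OGD, regardless of the horizon.

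These results have limitations. Unlike the methods of [7, 11, 19, 21], ours use private randomness and bound the regret in expectation. We count exact real operations and have not optimized the constants. Theorem 4.1 is stated in terms of $DK$, and we recover the finer parameter $B$ only for total time. We also assume that the agent acts optimally. Algorithm 2 would magnify suboptimality when it scales up a reply, so a robust version needs another idea. Finally, Theorem 5.2 concerns vector learners and does not cover arbitrary algorithms with the same running time. Extending it, closing its $O(\ln n)$ gap, and finding the deterministic trade-off remain open.

## Appendix A. Details of the variable-metric update

Apart from Proposition 2.3(b), the arguments below follow [11], with permanent terms treated as in [7, 21]. We include them because our inputs $G_i$ can be long and can have $\rho_i<0$.

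### A.1 Proof of Proposition 2.3

(a) The path $w(\xi)$, $0\le\xi\le1$, of Step 1 is piecewise linear, and every piece but the last ends with a deletion. Along the path, $H$ only decreases and remains at least $\lambda I$. The width of $G_i$ is therefore nondecreasing, which gives both bounds on $\sigma_i$. It also gives
$$0\le\langle w_i-w(\xi),G_i\rangle\le\xi\sigma_i. \tag{12}$$
Since $\psi_i(u)=-\rho_i+\langle w_i-p_i,G_i\rangle$, the bound on $|\psi_i(u)|$ follows.

(b) Between calls, every term of $\mathcal A$ has tension below $1/4$. This holds by Step 2 and because a new term has tension $0$. From $H\succeq a_jG_jG_j^\top$ we get $a_j\|G_j\|_{H^{-1}}^2\le1$. Along the first piece of the path, the tension of $j\in\mathcal A$ thus changes by at most
$$a_j|G_j^\top H^{-1}G_i|\le\sqrt{a_j}\,\|G_i\|_{H^{-1}}\le\sqrt{16\beta}=1/4 .$$
No tension reaches $1/2$, so $H$ is constant during Step 1.

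(c) Start with $F=I/\sqrt\lambda$. When $H$ changes to $H+\gamma GG^\top$, put $f=F^\top G$ and replace $F$ by
$$F-\frac{1-(1+\gamma\|f\|^2)^{-1/2}}{\|f\|^2}\,(Ff)f^\top .$$
Here $1+\gamma\|f\|^2>0$, because the new $H$ is positive definite. The new factor times its transpose equals $F(I+\gamma ff^\top)^{-1}F^\top$, which is the new inverse. This takes $O(n^2)$ time. For each of the at most $d+1$ pieces, computing the velocity takes $O(n^2)$ time and finding the next deletion takes $O(n|\mathcal A|)$ time. The scan in Step 2 takes $O(n|\mathcal A|)$ time. Permanent terms need not be stored individually. ∎

### A.2 Proof of Proposition 2.4

We track $\Phi=\frac12\|w-u\|_H^2$, which is initially at most $\lambda/2$. On each piece of the path in call $i$, (12) gives
$$\frac{d\Phi}{d\xi}=-\langle w(\xi)-u,G_i\rangle\le-\rho_i+\xi\sigma_i .$$
The motion therefore changes $\Phi$ by at most $-\rho_i+\sigma_i/2$.

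Adding term $i$ raises $\Phi$ by $a_i\psi_i(u)^2/2$. For a permanent term, this is at most $|\psi_i(u)|/2$ by hypothesis. Deleting term $i$ at a point $v$ lowers $\Phi$ by $a_i(\psi_i(u)-\psi_i(v))^2/2$. With $y=a_i\psi_i(v)$, the net effect of adding and deleting it is
$$y\,\psi_i(u)-\frac{y^2}{2a_i}. \tag{13}$$
Every deletion has $1/4\le|y|\le1/2$, so (13) is at most $|\psi_i(u)|/2-8\sigma_i$. Summing all changes and using Proposition 2.3(a), we obtain
$$\Phi\le\frac\lambda2+\sum_i\Big(-\rho_i+\frac{\sigma_i}2\Big)+\sum_{i\notin\mathcal A}\frac{|\rho_i|+\sigma_i}2-8\sum_{i\in\mathcal D}\sigma_i+\sum_{i\in\mathcal A}\frac{a_i\psi_i(u)^2}2 .$$
This implies (2).

For (1), imagine deleting all terms of $\mathcal A$ at the current point. Their tensions are below $1/4$, so (13) is at most $(|\rho_i|+\sigma_i)/2$ for each of them. The resulting potential is nonnegative. Hence
$$0\le\frac\lambda2-\sum_i\phi(\rho_i)+\sum_i\sigma_i-8\sum_{i\in\mathcal D}\sigma_i,$$
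which implies (1). ∎

### A.3 Proof of Proposition 2.5

Suppose there are $N$ such terms. Add only these terms to $\lambda I$, in their order of creation. Those added before term $i$ have never been deleted, so they were present when $\sigma_i$ was defined. The partial sum $\bar H$ before term $i$ therefore satisfies $\|G_i\|_{\bar H^{-1}}^2\ge\sigma_i$. Adding the term multiplies the determinant by at least $1+a_i\sigma_i\ge2^\alpha$ and raises the trace by at most $\alpha\kappa\lambda$.

Put $x=\alpha N/n$. The AM–GM inequality for the eigenvalues gives $2^x\le1+\kappa x\le\kappa(1+x)$. If $x\ge6$, then $1+x\le2^{x/2}$, and hence $x\le2\log_2\kappa$. In either case, $x\le6+2\log_2\kappa$. ∎
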